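\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Diffusing Private Data with Near-Optimal Accuracy\\ at Every Privacy Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a social network may want to give accurate versions of her data to close friends and noisy versions to strangers. Since recipients can pool what they receive, the responses of any group should be differentially private at the level of its most trusted member. For data in $n$-dimensional Euclidean space, Koufogiannis and Pappas achieved this with mean-squared error $n(n+1)/\epsilon^2$ at privacy level $\epsilon$. For large $\epsilon$, this is exponentially worse than what a single recipient could be offered. In this paper, we construct a mechanism with the same differential privacy guarantee for groups whose error, simultaneously for all $\epsilon>0$, is within a factor $1+O(n^{-1/2})$ of the least error of any $\epsilon$-differentially private mechanism. We also prove that every mechanism loses a factor $1+\Omega(n^{-1/2})$, already with two recipients. Thus, the price of resisting coalitions is $1+\Theta(n^{-1/2})$ as $n\to\infty$. We illustrate the bounds on high-dimensional signals and on GPS coordinates.
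\end{abstract}

\section{Introduction}
Trust in a social network comes in degrees. A user may be willing to reveal her location almost exactly to her family, roughly to acquaintances, and barely at all to an analyst. Differential privacy \cite{dmns} expresses this by assigning a privacy level $\epsilon$ to each recipient. If the responses are generated independently, however, distant recipients can average them and learn much more than any one of them was allowed to.

Koufogiannis and Pappas \cite{kp} removed this threat for data in $\R^n$ under Euclidean adjacency. Their main theorem couples Laplace noises so that each coalition faces only the largest level among its members, while a recipient at level $\epsilon$ has mean-squared error $n(n+1)/\epsilon^2$. Laplace noise, though, serves the most trusted recipients poorly. For a single recipient, the best additive noise is a staircase distribution \cite{gv,ksw}, whose error decays exponentially in $\epsilon$. We ask how much of this accuracy can be kept when all levels are served at once. We show that the relative loss is $O(n^{-1/2})$, uniformly over the number and the values of the levels, and that this order cannot be improved.

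Most work on multiple privacy levels starts from a given family of noises and couples it without changing the marginals. This was done for Laplace and Gaussian noise in \cite{khp}, applied to noise reduction in \cite{ligett,brownian}, and extended by Andersson et al.\ \cite{arnp} to families ordered by convolution. For counts, the optimal geometric mechanism admits such a coupling \cite{gs}. Besides \cite{kp}, the closest work is that of Wang et al.\ \cite{multitier}. They formulate the goal of matching the optimal single-level error within a constant factor, treat count queries in the central and local models, and observe that one staircase noise cannot in general be turned into another by adding independent noise. Our upper bound comes within a factor tending to one of the staircase error despite this obstacle. Our lower bound applies to all mechanisms, whatever their marginals and their coupling.

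The construction borrows three ideas. Revealing a Brownian path backwards in time comes from \cite{khp,brownian}. Halting when the realized privacy loss reaches a budget is the principle behind privacy filters and ex-post privacy \cite{rruv,ligett,taylor}. Infinitely divisible noise that is usually tiny and occasionally large is used for large $\epsilon$ in \cite{ps,hm}. The main new step is to disclose noisy lower bounds on the norm of the Brownian noise, and to show that the privacy loss conditioned on them is nearly the least possible.

Section~\ref{sec:problem} gives the model, the single-recipient benchmark, and a baseline scheme. Section~\ref{sec:results} states the main theorem and describes the mechanism, and Section~\ref{sec:examples} evaluates the bounds in two settings. The proof of the main theorem is in the Appendix.

\section{Problem Formulation}\label{sec:problem}
Throughout, $|\cdot|$ is the Euclidean norm and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

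\subsection{System Model}
We use the model of \cite{kp}. A user of a finite network $(\mathcal V,\mathcal E)$ owns data $u\in\R^n$. Each user $k\in\mathcal V$ is assigned a level $\epsilon_k>0$, a decreasing function of her distance from the owner, and receives a response $y_k\in\R^n$. The network matters only through the list of levels, which we allow to be arbitrary. The \emph{error} of user $k$ is $\sup_u\E|y_k-u|^2$.

\subsection{Differential Privacy}
Two points $u,u'\in\R^n$ are \emph{adjacent} if $|u-u'|\le1$.

\begin{definition}[Differential Privacy \cite{dmns}]
A mechanism $Q$ is $\epsilon$-private if $\prob(Qu\in\mathcal S)\le e^\epsilon\,\prob(Qu'\in\mathcal S)$ for all adjacent $u,u'$ and all measurable $\mathcal S$.
\end{definition}

We call a noise $V$ $\epsilon$-private if the mechanism $u\mapsto u+V$ is. We call a function $f\ge0$ $\epsilon$-private if $f(x)\le e^\epsilon f(x')$ for all adjacent $x,x'$. An example is the \emph{staircase noise} with offset $\gamma$ \cite{gv,ksw}. It is uniform on a centered ball whose radius $\rho\in(\gamma+\Z)\cap(0,\infty)$ is drawn with probability proportional to $\rho^ne^{-\epsilon\rho}$. Its density is proportional to $\sum_{\rho\ge|x|}e^{-\epsilon\rho}$, which is $\epsilon$-private.

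Let $\OPT_n(\epsilon)$ be the infimum of the error over all $\epsilon$-private mechanisms with one recipient, additive or not, and let
\[
R_\epsilon=\frac1{e^{\epsilon/(n+2)}-1}.
\]
We need the following estimates, which are proved in Appendix~\ref{app:single}.

\begin{proposition}\label{prop:single}
For all $n\ge 1$ and $\epsilon>0$,
\[
\frac n{n+2}\big(e^{\epsilon/(n+1)}-1\big)^{-2}\le\OPT_n(\epsilon)\le C_nR_\epsilon^2,
\]
where $C_n$ depends only on $n$. For $n\ge2$, also $\OPT_n(\epsilon)\ge(1-Cn^{-1}\log n)R_\epsilon^2$.
\end{proposition}

\subsection{A Doubling Scheme}\label{sec:doubling}
A mechanism is \emph{coalition-proof} if, for every nonempty $A\subseteq\mathcal V$, the joint response $\{y_k\}_{k\in A}$ is $\max_{k\in A}\epsilon_k$-private. This is the privacy requirement of \cite[Problem 2]{kp}.

A variant of the familiar doubling trick (see \cite{ligett,arnp}) meets it with a constant loss. For $i\in\Z$, let $\bar\epsilon_i=\inf\{\epsilon:\OPT_n(\epsilon)\le2^{-i}\}$. By Lemma~\ref{lem:additive} below and a weak limit, there are independent centered $\bar\epsilon_i$-private noises $N_i$ with $\E|N_i|^2\le2^{-i}$. When $2^{-i-1}<\OPT_n(\epsilon)\le2^{-i}$, answer level $\epsilon$ with $u+\sum_{l\ge i}N_l$. This response is $\epsilon$-private, and the responses at smaller levels arise from it by adding independent noise. Hence the scheme is coalition-proof, with error at most $4\,\OPT_n(\epsilon)$.

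\subsection{Diffusing Data with Near-Optimal Accuracy}
The loss of the doubling scheme does not shrink with the dimension. The following problem asks for the best possible factor, which is the utility-match constant in the terminology of \cite{multitier}.

\begin{problem}\label{prob}
Determine the infimum $\Pi_n$ of the numbers $\alpha$ such that, for every finite list of levels, some coalition-proof mechanism gives each user $k$ error at most $\alpha\,\OPT_n(\epsilon_k)$.
\end{problem}

\section{Main Results}\label{sec:results}
Subsection~\ref{sec:theorem} determines the order of $\Pi_n-1$, and Subsection~\ref{sec:construction} describes the noise that attains it.

\subsection{A Near-Optimal Private Process}\label{sec:theorem}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n\ge1$, there is a process $\{V_\epsilon\}_{\epsilon>0}$ in $\R^n$ such that, on every network, the responses $y_k=u+V_{\epsilon_k}$ are coalition-proof. For every $\epsilon>0$, it satisfies
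\[
\E|V_\epsilon|^2\le\min\Big\{4,\,1+\frac C{\sqrt n}\Big\}\OPT_n(\epsilon)
\qquad\text{and}\qquad
\E|V_\epsilon|^2\le\frac{1+C/\sqrt n}{(e^{\epsilon/(n+2)}-1)^2}.
\]
\item[(ii)] Let $n\ge n_0$, $\epsilon_1=\sqrt n$, and $\epsilon_2=\sqrt{2n}$. Every coalition-proof mechanism for two users with these levels gives some user $k$ error at least $(1+c/\sqrt n)\OPT_n(\epsilon_k)$.
\end{enumerate}
In particular, $\Pi_n=1+\Theta(n^{-1/2})$ as $n\to\infty$.
\end{theorem}

For comparison, Proposition~\ref{prop:single} shows that the ratio of the error in \cite{kp} to $\OPT_n(\epsilon)$ is unbounded in every dimension. The process of \cite{kp} does have properties that we do not claim for ours. It is Markov, it is fast to sample, and it satisfies the stricter Lipschitz form of privacy, for which Laplace noise is the optimal additive noise \cite{khpopt}. For small $\epsilon$, its error may be lower than ours, by a factor of at most $1+C/\sqrt n$.

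\subsection{Construction of the Process}\label{sec:construction}
For $n$ below any fixed constant, the doubling scheme proves part (i) once $C$ is large enough. From now on, $n$ is sufficiently large.

The idea is as follows. A noise of radius $r$ that is nearly optimal has an almost flat density on the ball of radius $r$. Gaussian noise is easy to couple across levels, but its density at the origin is $e^{n/2}$ times its typical value. We remove this peak by conditioning on \emph{flags}, which certify that the noise is not too short. We then add rare \emph{jumps}, which put enough mass next to every point where the conditioned density is large.

Let $\varphi_S$ be the density of $N(0,\frac Sn I)$ on $\R^n$. Let $B$ be a Brownian motion with $B_t\sim\varphi_t$, so that $\E|B_t|^2=t$. For $j\ge0$, put
\[
t_j=n4^{-j},\qquad r_j=\sqrt{t_j},\qquad I_j=[t_{j+1},t_j],\qquad J=\lceil\log_2n\rceil,\qquad \theta_j=t_{J+\max(j,J)}.
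\]
We call $I_j$ the $j$-th block. Note that $\theta_j\le t_j/n^2$. The objects $B,G_j,Z_j,H$ below are mutually independent.

\paragraph{Flags.} Let $K_j$ be the least integer $K\ge0$ such that
\begin{equation}\label{eq:flag}
|B_s-B_{\theta_j}|^2\ge(s-\theta_j)(1-K/\sqrt n)\qquad\text{for all }s\in I_j.
\end{equation}
The flag of block $j$ is $L_j=K_j+G_j$, where $\prob(G_j=k)=2^{-k-1}$ for $k\ge0$. We write $L_{0:j}=(L_0,\dots,L_j)$. Measuring from $B_{\theta_j}$ makes old flags irrelevant, so their cost does not accumulate over the blocks.

\paragraph{Jumps.} Define measures $\mu_j$, of mass $p_j\le1/2$, by the densities
\[
\mu_j=4^{-j-1}\Big(\frac1{2r_j+1}\int_0^{2r_j+1}\varphi_S\,dS+\frac1n\varphi_{6(1+r_j)^2}\Big)\quad(j<J),
\qquad \mu_j=4^{-j-1}\varphi_1\quad(j\ge J).
\]
Let $Z_j$ have the compound geometric law $\nu_j=(1-p_j)\sum_{k\ge0}\mu_j^{*k}$, and let $Z_{\ge j}=\sum_{i\ge j}Z_i$. Since $\int|x|^2d\mu_j\le C\sqrt n\,4^{-j}$, we have
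\begin{equation}\label{eq:jumps}
\mu_j*\nu_j\le\nu_j,\qquad \E|Z_{\ge j}|^2\le Ct_j/\sqrt n.
\end{equation}

\paragraph{Small levels.} Let $\{H_t\}_{t\ge n}$ have independent increments and characteristic functions $(1+t\kappa)^{-1}$, where $\kappa=|\omega|^2/(2n^{3/2})$ at frequency $\omega$. As in \cite{khp}, this process exists because, for $s<t$, the ratio $\frac{1+s\kappa}{1+t\kappa}=\frac st+(1-\frac st)\frac1{1+t\kappa}$ is a characteristic function. For $\epsilon\le\epsilon_0:=\sqrt n+1$, set
\begin{equation}\label{eq:small}
V_\epsilon=B_t+H_t+Z_{\ge0},\qquad t=(n+\sqrt n)^2/\epsilon^2\ge n.
\end{equation}

\paragraph{Large levels.} For $\epsilon>\epsilon_0$, we decrease $t$ from $n$ for as long as the privacy loss permits. Let $\G_t$ be generated by the increments of $B$ on $[t,n]$, with the usual augmentation. As $t$ decreases, this is a Brownian filtration. Let $\psi_j$ be the density of $B_{\theta_j}+Z_{\ge j}$. For $t\in I_j$, the function
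\begin{equation}\label{eq:f}
f_t^\ell(x)=\E\big[\ind\{L_{0:j}=\ell\}\,\psi_j(x-B_n+B_{\theta_j})\,\big|\,\G_t\big]
\end{equation}
is the conditional density of $B_n+Z_{\ge j}$ on the event $\{L_{0:j}=\ell\}$, given $\G_t$. It is a bounded martingale for each $x$, and it is uniformly Lipschitz in $x$. We may therefore take it jointly continuous in $(t,x)$.

The \emph{realized loss} $\Lambda_j(t)$ is the least $\lambda\in[0,\infty]$ for which $f_t^\ell$ is $\lambda$-private, evaluated at $\ell=L_{0:j}$. We also set $\Lambda_{-1}(t_0)=\epsilon_0$. None of these quantities depends on $u$. Algorithm~\ref{alg} defines $V_\epsilon$, and all levels share the same randomness. It terminates because $0<R_\epsilon^2<n$ and $t_j\to0$.

\begin{algorithm}[ht]
\caption{The noise $V_\epsilon$ at a level $\epsilon>\epsilon_0$.}\label{alg}
\begin{algorithmic}
\State $V\gets V_{\epsilon_0}$
\For{$j=0,1,2,\dots$}
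\State \textbf{if} $\max\{\Lambda_j(t_j),\ \Lambda_{j-1}(t_j)+L_j+1\}>\epsilon$ \textbf{then return} $V$ \Comment{entry test fails}
\State $\tau\gets\sup\big(\{R_\epsilon^2\}\cup\{t\in I_j:\Lambda_j(t)>\epsilon\}\big)$
\State \textbf{if} $\tau\ge t_{j+1}$ \textbf{then return} $B_\tau+Z_{\ge j}$ \Comment{halt inside block $j$}
\State $V\gets B_{t_{j+1}}+Z_{\ge j}$
\EndFor
\end{algorithmic}
\end{algorithm}

Privacy follows from the halting rule. For accuracy, the algorithm must get close to time $R_\epsilon^2$ before it halts. To quantify this, let
\[
\Phi(r)=(n+2)\log(1+1/r),\qquad\text{so that }\Phi(R_\epsilon)=\epsilon.
\]
Call a family of nonnegative random variables \emph{tame} if each member is at most $Y+C\sqrt n\log n\cdot\ind_{\mathcal B}$, where $Y\ge0$, $\E e^{cY}\le C$, and $\prob(\mathcal B)=O(n^{-p})$ for every fixed $p$. All constants are uniform over the family and over $n$.

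\begin{proposition}\label{prop:loss}
The flags $L_j$ are tame. There are tame variables $\Xi_j$ such that, almost surely,
\[
\Lambda_j(t)\le\Phi\big(\sqrt t\,e^{-\Xi_j/\sqrt n}\big)\qquad\text{for all }j\ge0\text{ and }t\in I_j.
\]
\end{proposition}

\section{Illustrative Examples}\label{sec:examples}
\subsection{High-Dimensional Signals}
Consider a signal of length $n$ and a recipient at level $\epsilon=bn$, with $b>0$ fixed. As $n\to\infty$, the error of the Laplace process of \cite{kp} tends to $b^{-2}$. The error in Theorem~\ref{thm:main} tends to $(e^b-1)^{-2}$, and so does $\OPT_n(bn)$. The error thus falls by a factor of about $2.95$ for $b=1$ and about $40$ for $b=3$. Both recipients are served at once, together with any number of others.

\subsection{GPS Coordinates}
The location example of \cite{kp} has $n=2$ and levels up to $15$. At level $15$, the Laplace error is $6/225\approx0.027$. Staircase noise with offset $e^{-15/4}$ shows that $\OPT_2(15)<6\cdot10^{-4}$, so the error in Theorem~\ref{thm:main} is below $0.0024$. In such low dimension, this guarantee comes from the doubling scheme alone.

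\section{Conclusions}
We studied how accurately Euclidean data can be shared at many privacy levels when recipients may collude. One noise process serves all levels within a factor $1+O(n^{-1/2})$ of the single-recipient optimum, and two levels already force a loss of this order. We did not optimize the constants, and we give no running-time bound for evaluating the realized loss. An efficient sampler with the same accuracy, and the exact value of $\Pi_n$ in low dimension, remain to be found.

\appendix
\section{Proof of Theorem~\ref{thm:main}(i)}
We first treat the small levels. We then prove privacy and accuracy at the large levels, the latter using Proposition~\ref{prop:loss}. By Proposition~\ref{prop:single}, both accuracy claims follow for large $n$ from
\begin{equation}\label{eq:goal}
\E|V_\epsilon|^2\le(1+C/\sqrt n)R_\epsilon^2.
\end{equation}

\begin{proof}[Proof for the small levels]
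Let $\epsilon\le\epsilon_0$ and take $t$ as in \eqref{eq:small}. The density of $B_t+H_t$ is $f=\E\varphi_T$, where $T-t$ is exponential with mean $t/\sqrt n$. Given $B_t+H_t=x$, the density of $T$ on $[t,\infty)$ is
\[
p(T)\propto T^{-n/2}\exp\Big(-\frac{n|x|^2}{2T}-\frac{\sqrt n\,T}t\Big).
\]
Since $\int_t^\infty p'\le0$, we have $\E_p[n|x|^2/(2T^2)]\le n/(2t)+\sqrt n/t$. Hence
\[
|\nabla\log f(x)|^2\le\E_p\frac{n^2|x|^2}{T^2}\le\frac{n^2+2n^{3/2}}t\le\epsilon^2.
\]
So $V_\epsilon$ is $\epsilon$-private. Smaller levels add independent noise to it, which proves privacy for coalitions with largest level $\epsilon$. Finally, $\E|V_\epsilon|^2\le t(1+C/\sqrt n)$ by \eqref{eq:jumps}, and $R_\epsilon\ge\frac{n+2}\epsilon e^{-\epsilon/(n+2)}$. This gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of privacy at the large levels]
Consider a coalition with largest level $\epsilon>\epsilon_0$. Partition the probability space according to the block where Algorithm~\ref{alg} halts, the way it halts, and the vector $\ell$ of flags of the blocks it has entered. The partition is countable and does not depend on $u$. It suffices to prove the privacy inequality on each part.

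Suppose first that the algorithm halts inside block $j$. With the flags fixed at $\ell$, its run is adapted to $\G$, and $\tau$ is a stopping time. A run at a level $\epsilon'\in(\epsilon_0,\epsilon)$ halts no later. Hence, for every $\epsilon'<\epsilon$, the difference $V_{\epsilon'}-V_\epsilon$ is determined by $\G_\tau$ and the discarded noise. The discarded noise consists of $Z_0,\dots,Z_{j-1}$, the process $H$, and the increments of $B$ after time $n$; it is independent of the other variables.

Condition on $\G_\tau$ and the discarded noise. By optional stopping, the density of $B_\tau+Z_{\ge j}$ on $\{L_{0:j}=\ell\}$ is a translate of $f_\tau^\ell$. This function is $\epsilon$-private, by the entry test if $\tau=t_j$ and by continuity in $t$ otherwise. Under the conditioning, the coalition's responses are a fixed function of $u+V_\epsilon$, so the inequality follows.

Suppose next that the entry test of block $j$ fails. Every run at a smaller level halts earlier or fails the same test. Condition on $\G_{t_j}$, on $L_{0:j-1}=\ell$, and on the noise discarded so far. These determine the differences $V_{\epsilon'}-V_\epsilon$ on the failure event. The current value $V$ is conditionally $\lambda$-private with $\lambda=\Lambda_{j-1}(t_j)\le\epsilon$; for $j=0$ this is the result for the small levels.

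The conditioning also determines which values of $L_j$ would pass the test. Let $k$ be the largest of them, with $k=-1$ if there is none. Then $\lambda+k+1\le\epsilon$. The test fails whenever $G_j>k$, an event of probability $2^{-k-1}$ that is independent of $V$. Thus, conditionally, for adjacent $u,u'$,
\[
\prob(\text{fail},\,u+V\in\mathcal S)\le e^\lambda\,\prob(u'+V\in\mathcal S)\le e^\lambda2^{k+1}\,\prob(\text{fail},\,u'+V\in\mathcal S),
\]
and $e^\lambda2^{k+1}\le e^\epsilon$.
\end{proof}

\begin{proof}[Proof of accuracy at the large levels]
Let $a(r)=\sqrt n/(1+r)$, which is at least $1/2$ for $r\le\sqrt n$. Since $-r\Phi'(r)=(n+2)/(1+r)$,
\begin{equation}\label{eq:slack}
\Phi(r)+a(r)\,y\le\Phi\big(re^{-y/\sqrt n}\big)\qquad(y\ge0).
\end{equation}
As $\Phi(\sqrt n)\ge\sqrt n-\frac12$, the bound of Proposition~\ref{prop:loss} also holds for $\Lambda_{-1}(t_0)$, with $\Xi_{-1}=4$. Put
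\[
\Omega_j=\exp\Big(\frac{\Xi_j+\Xi_{j-1}+2L_j+2}{\sqrt n}\Big),\qquad M_j=\sup_{s\in I_j}\frac{|B_s|^2}s+\frac C{\sqrt n}.
\]
Tameness gives $\|\Omega_j-1\|_{L^6}\le C/\sqrt n$, and Lemma~\ref{lem:bm}(a) gives $\|M_j-1\|_{L^6}\le C/\sqrt n$.

Let $j^*$ be the block where the algorithm halts, and set $\tau=t_{j^*}$ if it halts at the entry test. Unless $\tau=R_\epsilon^2$, the halting rule, Proposition~\ref{prop:loss}, and \eqref{eq:slack} give $\Phi(\sqrt\tau/\Omega_{j^*})\ge\epsilon$. So in all cases $\tau\le R_\epsilon^2\Omega_{j^*}^2$. Given $B$ and the flags, $V_\epsilon-B_\tau$ is centered with second moment at most $C\tau/\sqrt n$. Therefore $\E|V_\epsilon|^2\le\E[\tau M_{j^*}]$.

Choose $i$ with $t_{i+1}\le R_\epsilon^2<t_i$, so that $j^*\le i$. By H\"older's inequality, the event $j^*\ge i-1$ contributes at most
\[
R_\epsilon^2\,\E\max_{j\in\{i-1,i\},\,j\ge0}\Omega_j^2M_j\le(1+C/\sqrt n)R_\epsilon^2.
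\]
If $j^*=i-d$ with $d\ge2$, then $4^{d-1}R_\epsilon^2\le\tau\le4^{d+1}R_\epsilon^2$, so $\Omega_{i-d}\ge2^{d-1}$. This has probability at most $Cn^{-3}2^{-6d}$. By the Cauchy--Schwarz inequality, it contributes at most $Cn^{-3/2}2^{-d}R_\epsilon^2$. Summing over $d$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition~\ref{prop:loss}}
We reduce the claim to a pointwise inequality for a conditioned Gaussian density. Jensen's inequality proves it in the late blocks and far from the origin. A geometric argument handles the remaining points.

\paragraph{Step 1: the flags.}
The process $|B_s-B_{\theta_j}|^2-(s-\theta_j)$ is a martingale, and $\E e^{-y(\chi_n^2-n)}\le e^{ny^2}$ for $y\ge0$. By Doob's inequality, the process falls below $-y\,t_j/\sqrt n$ before time $t_j$ with probability at most $e^{1-y}$. Since $s-\theta_j\ge t_j/5$ on $I_j$, we get $\E e^{cL_j}\le C$.

Fix $j$, and call an index $i\le j$ \emph{active} if $\theta_i<t_j$. There are at most $\min\{j+1,2J\}\le Ca(r_j)$ active indices. For an inactive $i$, the variable $K_i$ is $\G_{t_j}$-measurable, so $L_i$ says nothing more about $B$ once $\G_{t_j}$ is given. Let $L^*$ be the vector of active flags, and define
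\[
\Sigma=\sum_{i\text{ active}}(L_i+1),\qquad P_t(\ell)=\prob(L^*=\ell\mid\G_t),\qquad h=\sup_{t\in I_j}\log\frac1{P_t(L^*)}.
\]
Optional stopping gives $\prob(L^*=\ell,\ \inf_tP_t(\ell)\le p)\le p$. Take $p=e^{-y}2^{-\sum_i(\ell_i+1)}$ and sum over $\ell$ to get $\prob(h>\Sigma+y)\le e^{-y}$. Together with Jensen's inequality for the average of the active flags, this shows that
\[
Y=1+L_j+\frac{\Sigma+h}{a(r_j)}\qquad\text{satisfies}\qquad\E e^{cY}\le C.
\]

Let $\zeta=n^{-2/5}$, and let $\vartheta$ be uniform on the unit sphere. Let $\mathcal B$ be the event that one of the following fails:
\begin{align}
|\ip{B_s}{B_{s'}}-\min(s,s')|&\le\zeta\sqrt{ss'}&&\text{for all }s,s'\in[t_{2J},n],\label{eq:gram}\\
\E_\vartheta\sup_{s\le t_i}|\ip\vartheta{B_s}|&\le3\sqrt{t_i/n}&&\text{for all }i<J.\label{eq:width}
\end{align}
By Lemma~\ref{lem:bm} and a union bound, $\prob(\mathcal B)=O(n^{-p})$ for every $p$.

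\paragraph{Step 2: a pointwise inequality.}
By continuity of \eqref{eq:f}, it suffices to treat rational $t$ in the interior of $I_j$. Write
\[
\theta=\theta_j,\qquad r=\sqrt{t-\theta},\qquad a=a(r)\ge a(r_j),\qquad X=B_t-B_\theta.
\]
Then $r\le r_j\le2.01r$ and $r\ge\sqrt t\,e^{-1/\sqrt n}$. Let $\pi$ be the conditional density of $X$ given $\G_t$ and $L_{0:j}$. Bayes' rule and \eqref{eq:flag} at $s=t$ give
\begin{equation}\label{eq:pi}
\pi(x)\le e^h\varphi_{r^2}(x)\,\ind\{|x|^2\ge r^2(1-L_j/\sqrt n)\}.
\end{equation}
For adjacent $x,x'$ with $\pi(x)>0$, put
\[
\mathcal L=\log\frac{\pi(x)}{(\pi*\mu_j)(x')}.
\]
If $\mathcal L\le\lambda$ for all such pairs, then $\pi*\nu_j$ is $\lambda$-private by \eqref{eq:jumps}. Up to a translation and a constant factor, the function \eqref{eq:f} is $\pi*\psi_j$, which is a further convolution of $\pi*\nu_j$. So $\Lambda_j(t)\le\lambda$. We will show that
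\begin{equation}\label{eq:pointwise}
\mathcal L\le\Phi(r)+CaY+3n\,\ind_{\mathcal B}.
\end{equation}
Since $\Phi(r)+3n\le\Phi(r/n)$ for $r\le\sqrt n$, inequalities \eqref{eq:pointwise} and \eqref{eq:slack} prove the proposition with $\Xi_j=CY+\sqrt n\log n\cdot\ind_{\mathcal B}$.

\paragraph{Step 3: late blocks and distant points.}
By \eqref{eq:pi}, the relative entropy of $\pi$ with respect to $\varphi_{r^2}$ is at most $h$. The entropy inequality for the function $n|\xi|^2/(4r^2)$ gives
\[
m_2:=\int|\xi|^2\pi(\xi)\,d\xi\le\frac{4r^2}n\Big(h+\frac n2\log2\Big)\le r^2(2+4h/n).
\]
By \eqref{eq:pi} and Jensen's inequality, for every $S>0$,
\begin{equation}\label{eq:soft}
\log\frac{\pi(x)}{(\pi*\varphi_S)(x')}\le h+\frac n2\Big[\log\frac S{r^2}-\frac{|x|^2}{r^2}+\frac{(1+|x|+\sqrt{m_2})^2}S\Big].
\end{equation}

Suppose $j\ge J$, so that $r\le n^{-1/2}$ and $a\ge\sqrt n/2$. Take $S=1$. By the Cauchy--Schwarz inequality, $(1+|x|+\sqrt{m_2})^2\le1+2r+2(|x|^2+m_2)/r$. With the lower bound on $|x|$ in \eqref{eq:pi}, the bracket is at most $2\log(1/r)+8r+L_j/\sqrt n+8rh/n$. The weight of $\varphi_1$ in $\mu_j$ adds $\log4^{j+1}\le2\log(1/r)+\log(4n)$ to $\mathcal L$. Hence
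\[
\mathcal L\le(n+2)\log(1/r)+C\big(h+\sqrt n(1+L_j)\big),
\]
which proves \eqref{eq:pointwise} for $j\ge J$.

Suppose $j<J$. Take $S=6(1+r_j)^2$, which lies between $6(1+r)^2$ and $25(1+r)^2$. The last term of the bracket is then at most $\frac32+|x|^2/(2r^2)+2h/n$. The weight of this component of $\mu_j$ adds $O(\log n)$ to $\mathcal L$. Hence
\[
\mathcal L\le\Phi(r)+2h+3n-\frac{n|x|^2}{4r^2}.
\]
This proves \eqref{eq:pointwise} if $|x|\ge4r$ or if $\mathcal B$ occurs.

In the remaining steps, we assume that $j<J$, that $|x|\le4r$, and that \eqref{eq:gram} and \eqref{eq:width} hold.

\paragraph{Step 4: the shape of $\pi$.}
Now every $i\le j$ is active and has $\theta_i=\theta=t_{2J}$. We treat the path and the flags as fixed. For $s\in I_i$ with $i\le j$, define the barrier $b_s=(s-\theta)(1-L_i/\sqrt n)$, taking the larger value at a common endpoint of two blocks. For $s\in[t,n]$, let $\Delta_s=B_s-B_t$.

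Let $F(|\xi|)$ be the probability that a Brownian bridge from $0$ at time $\theta$ to $\xi$ at time $t$ has squared norm at least $b_s$ for all $s\in[t_{j+1},t]$. The likelihood $\prob(L_i=\ell\mid B)$ vanishes if $K_i>\ell$ and lies in $[2^{-\ell-1},1]$ otherwise. Therefore $\pi$ is proportional to $\varphi_{r^2}W$, where
\begin{equation}\label{eq:W}
2^{-\Sigma}W_0\le W\le W_0,\qquad W_0(\xi)=F(|\xi|)\,\ind\{|\xi+\Delta_s|^2\ge b_s\text{ for all }s\in[t,n]\}.
\end{equation}

The function $F$ is nondecreasing. Indeed, in reversed time the norm of the bridge is a Bessel bridge, which is a continuous strong Markov process, and two copies can be run together after they meet. Moreover, $F(r\sqrt{1+\zeta})\ge1/2$. To see this, write the bridge as $y\xi+r(B'_y-yB'_1)$, where $B'$ is a copy of $B$ and $y=(s-\theta)/r^2\in[1/5,1]$. When $|\xi|^2=(1+\zeta)r^2$, its squared norm is $yr^2+y^2\zeta r^2$ plus an error. The supremum of the absolute error has mean $O(r^2/\sqrt n)$, by Lemma~\ref{lem:bm}(a) and Doob's inequality. Since $b_s\le yr^2$, Markov's inequality gives the claim.

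Set $b_s^*=b_s$ for $s>t$, and $b_t^*=\min\{|x|^2,(1+\zeta)r^2\}\ge b_t$. The two properties of $F$ show that
\begin{equation}\label{eq:target}
|\xi+\Delta_s|^2\ge b_s^*\ \text{ for all }s\in[t,n]\qquad\Longrightarrow\qquad W_0(\xi)\ge W_0(x)/2.
\end{equation}
For $s\in[t,n]$, we also have
\begin{equation}\label{eq:twopoints}
|x+\Delta_s|^2\ge b_s^*,\qquad |\Delta_s|^2+r^2\ge b_s^*-C\zeta r\sqrt s.
\end{equation}
The first inequality holds because $\pi(x)>0$. The second is clear for $s=t$. For $s>t$, it follows by expanding $|X+\Delta_s|^2\ge b_s$ and using \eqref{eq:gram}.

Finally, let $\mathbf e=\sum_{i\le j}B_{t_i}/r_i$. By \eqref{eq:gram}, the $i$-th term of $\ip{\mathbf e}{\Delta_s}$ is at least $(\min(t_i,s)-t)/r_i-2\zeta\sqrt s$. Each main term is nonnegative, and the one with $s\in I_i$ is at least $(\sqrt s-\sqrt t)/2$. Thus
\begin{equation}\label{eq:e}
|\mathbf e|\le2(j+1),\qquad\ip{\mathbf e}{\Delta_s}\ge\sqrt s/4-r\quad\text{for }s\in[t,n].
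\end{equation}

\paragraph{Step 5: a large set that respects the barrier.}
Fix any $S$ in the window
\begin{equation}\label{eq:window}
\Big(1-\frac1{8a}\Big)(2r+1)\le S\le2r+1,
\end{equation}
and put
\[
\beta=\frac{S-r}{r^2+S},\qquad\sigma^2=\frac{r^2S}{r^2+S},\qquad\omega=\frac{2r+1-S}{r^2+S}.
\]
Since $a\ge1/2$, we have $S\ge\frac34(2r+1)$ and $\frac34(1+r)^2\le r^2+S\le(1+r)^2$. Using also $1-\beta=r(r+1)/(r^2+S)$, we obtain
\begin{equation}\label{eq:params}
\frac a2\le\beta\sqrt n\le a,\qquad\beta(2-\beta)r^2\le\sigma^2\le C\beta r^2,\qquad0\le\omega\le n^{-1/2}.
\end{equation}
Let $D=r\big(\beta\zeta+(j+1)\sqrt{\beta/n}\big)$. Because $j<J$ and $a\ge\frac12\min\{2^j,\sqrt n\}$, we have $(j+1)^4\le Ca$. Hence
\begin{equation}\label{eq:D}
(j+1)D\le C\beta rn^{-1/4}.
\end{equation}
With absolute constants $C_1,C_2$ to be chosen, define
\begin{gather*}
\eta=C_2n^{-1/4},\qquad q=\min\{1,r^2/|x|^2\},\qquad\beta'=(1-\eta)\beta,\qquad\delta=\beta'q,\\
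v=C_1D\,\mathbf e,\qquad m=(1-\delta)x+v.
\end{gather*}
For large $n$, we have $\eta<1$ and $|m|\le5r$. Consider the symmetric set
\[
\mathcal K=\Big\{g\in\R^n:\ 1+\beta\eta\le|g|^2\le4,\ \ |\ip g{m+\Delta_s}|\le120(j+1)\sqrt{s/n}\ \text{ for all }s\in[t,n]\Big\}.
\]

We claim that $\xi=m+\sigma g$ satisfies the hypothesis of \eqref{eq:target} for every $g\in\mathcal K$. Start from the identity
\[
|(1-\delta)x+\Delta_s|^2=(1-\delta)|x+\Delta_s|^2+\delta(|\Delta_s|^2+r^2)-\delta\big(r^2+(1-\delta)|x|^2\big).
\]
The subtracted term is at most $\beta'r^2(1+q-\beta'q)\le\beta'(2-\beta')r^2$. By \eqref{eq:params},
\[
\sigma^2|g|^2-\beta'(2-\beta')r^2\ge r^2\big[\beta^2\eta+2\beta\eta(1-\beta)\big]\ge\beta\eta r^2.
\]
Now expand $|\xi+\Delta_s|^2$ and apply \eqref{eq:twopoints} and the definition of $\mathcal K$. This gives
\[
|\xi+\Delta_s|^2\ge b_s^*+\beta\eta r^2-C_0D\sqrt s+2\ip v{\Delta_s}-8r|v|,
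\]
where $C_0$ does not depend on $C_1$ or $C_2$. Choose $C_1=2C_0$. By \eqref{eq:e}, the right side is at least $b_s^*+\beta\eta r^2-18C_1(j+1)Dr$. By \eqref{eq:D}, this is at least $b_s^*$ once $C_2$ is large enough. The claim follows.

Next, let $g\sim\varphi_1$. Its direction $\vartheta$ is uniform and independent of $|g|$. By \eqref{eq:width}, Markov's inequality, and a union bound over $i\le j$, with probability at least $3/4$ we have $|\ip\vartheta{\Delta_s}|\le48(j+1)\sqrt{s/n}$ for all $s\in[t,n]$. By Chebyshev's inequality, $|\ip\vartheta m|\le10r/\sqrt n$ with probability at least $3/4$. Therefore $\prob(g\in\mathcal K)\ge\frac12\prob(1+\beta\eta\le|g|^2\le4)$.

Under $\varphi_{1+\beta\eta}$, the last event has probability at least $1/3$. The relative entropy of $\varphi_{1+\beta\eta}$ with respect to $\varphi_1$ is at most $n\beta^2\eta^2/4\le Ca$. The data processing inequality now gives
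\begin{equation}\label{eq:K}
\prob(g\in\mathcal K)\ge e^{-Ca}.
\end{equation}

\paragraph{Step 6: the convolution.}
As a function of $z$, the product $\varphi_{r^2}(m+z)\varphi_S(x'-m-z)$ equals its value at $z=0$, times $e^{-n|z|^2/(2\sigma^2)}$, times the exponential of a linear form. Because $\mathcal K$ is symmetric, dropping the linear form can only decrease the integral over $\sigma\mathcal K$. Also, $|x'-m|\le1+|x-m|$. Combining these facts with \eqref{eq:W}, \eqref{eq:target}, and \eqref{eq:K}, we get
\begin{equation}\label{eq:conv}
\log\frac{\pi(x)}{(\pi*\varphi_S)(x')}\le\Sigma+Ca+\frac n2\Big[\log\Big(1+\frac S{r^2}\Big)+\frac{|m|^2-|x|^2}{r^2}+\frac{(1+|x-m|)^2}S\Big].
\end{equation}
Let $w=(r^2+S)/(r+1)$. Then $1/w=\beta+\omega$ and $S-w=\beta r^2/(1-\beta)$. Apply the inequality $(1+d)^2/S\le1/w+d^2/(S-w)$ with $d=|x-m|$, and complete the square in $m$. The bracket in \eqref{eq:conv} is then at most
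\[
2\log(1+1/r)+\omega-\log(1+\omega)+T,\qquad T=\beta\Big(1-\frac{|x|^2}{r^2}\Big)+\frac{|m-(1-\beta)x|^2}{\beta r^2}.
\]
Here $\omega-\log(1+\omega)\le1/n$ by \eqref{eq:params}. To bound $T$, write $m-(1-\beta)x=\beta(1-q)x+v'$, where $v'=\beta\eta qx+v$. By \eqref{eq:e} and \eqref{eq:D}, $|v'|\le C\beta rn^{-1/4}$.

If $|x|\le r$, then $q=1$, and \eqref{eq:pi} gives $T\le\beta(L_j+C)/\sqrt n$. If $r<|x|\le4r$, then
\[
T=(1-q)\Big(\frac{2\ip x{v'}}{r^2}-\beta\Big)+\frac{|v'|^2}{\beta r^2}\le\frac{C\beta}{\sqrt n},
\]
because the first term is nonpositive for large $n$.

So the left side of \eqref{eq:conv} is at most $\Phi(r)+CaY$ for every $S$ in the window \eqref{eq:window}. This window occupies a fraction at least $1/(17a)$ of $[0,2r_j+1]$. Integrating over it yields
\[
\mathcal L\le\Phi(r)+CaY+\log(17a\,4^{j+1})\le\Phi(r)+CaY.
\]
This proves \eqref{eq:pointwise} and the proposition.\qed

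\section{Proof of Theorem~\ref{thm:main}(ii)}
We show that near-optimality forces the norm of the first user's noise onto finitely many cosets of $\Z$. Privacy of the pair then forces this set to be closed under an irrational shift.

Suppose the claim is false. Then, along a sequence $n\to\infty$, there are coalition-proof mechanisms with errors at most $(1+o(n^{-1/2}))\OPT_n(\epsilon_k)$, where $\epsilon_k=\sqrt{kn}$ for $k=1,2$. By Lemma~\ref{lem:additive}, we may assume that $y_k=u+V_k$, that $V_1$ has an $\epsilon_1$-private density, and that $V_2$ has an $\epsilon_2$-private density given $U=V_1-V_2$. Put
\[
\rho_k=n/\epsilon_k=\sqrt{n/k},\qquad z_k=|V_k|-\rho_k.
\]

\paragraph{Step 1: the benchmark to second order.}
Let $m_k(\gamma)$ be the mean of the law on $\gamma+\Z$ with weights proportional to $e^{-kz^2/2}$, and let $m_k^*=\min_\gamma m_k(\gamma)$. We have $m_k=-\Theta_k'/(k\Theta_k)$, where $\Theta_k(\gamma)=\sum_{z\in\gamma+\Z}e^{-kz^2/2}$. The function $\Theta_k$ is positive, analytic, and periodic, and its Fourier coefficients are all nonzero. So $m_k$ is analytic and nonconstant, and it has finitely many minimizers modulo $1$.

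For staircase noise with offset $\rho_k+\gamma$, the radius $\rho_k+z$ has weight proportional to $(1+z/\rho_k)^ne^{-nz/\rho_k}$. These weights are log-concave in $z$ and converge to $e^{-kz^2/2}$, so they are uniformly bounded by $Ce^{-c|z|}$. It follows that $\OPT_n(\epsilon_k)\le\rho_k^2+2\rho_k(m_k^*+o(1))$. The same bound then holds for $\E|V_k|^2$. Since $\E|V_k|^2\ge\rho_k^2+2\rho_k\E z_k$,
\begin{equation}\label{eq:mean}
\E z_k\le m_k^*+o(1).
\end{equation}

\paragraph{Step 2: a radial shift.}
The map $Tx=x+x/|x|$ is injective, moves each point by $1$, and has Jacobian $(1+1/|x|)^{n-1}$. Changing variables gives, for every measurable $g\ge0$,
\begin{equation}\label{eq:shift}
\E g(V_k)\ge\E\big[g(TV_k)\,e^{\chi_k(z_k)}\big],\qquad\chi_k(z)=(n-1)\log\Big(1+\frac1{\rho_k+z}\Big)-\epsilon_k.
\end{equation}
For $k=2$, the function $g$ may also depend on $U$.

The function $\chi_k$ is convex and converges locally uniformly to $-k(z+\frac12)$. Hence $\chi_k(z)\ge|z|/2-C$ for $z\le0$ and large $n$. Taking $g=1$ bounds an exponential moment of the negative part of $z_k$. With \eqref{eq:mean}, this bounds $\E|z_k|$. Along a subsequence, $(z_1,z_2)$ therefore converges in law to an integrable pair $(\bar z_1,\bar z_2)$. Fatou's lemma and uniform integrability of the negative parts give $\E\bar z_1\le m_1^*$.

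For continuous, compactly supported $g\ge0$ on $\R$, inequality \eqref{eq:shift} and Fatou's lemma give
\[
\E g(\bar z_1)\ge\E\big[g(\bar z_1+1)\,e^{-\bar z_1-1/2}\big].
\]
Thus the measure $\kappa(dz)=e^{z^2/2}\,\prob(\bar z_1\in dz)$ satisfies $\kappa(A+1)\ge\kappa(A)$ for all Borel sets $A$. Given $\bar z_1\bmod1=\gamma$, the law of $\bar z_1$ on $\gamma+\Z$ consequently has weights $e^{-z^2/2}$ times a nondecreasing function. By Chebyshev's association inequality, its mean is at least $m_1(\gamma)$. Since $\E\bar z_1\le m_1^*$, the residue $\gamma$ almost surely minimizes $m_1$. So the support of $\bar z_1$ lies in finitely many cosets of $\Z$.

\paragraph{Step 3: the coalition.}
Let $\hat U=U/|U|$, or any fixed unit vector if $U=0$. Given $U$ and $\ip{V_2}{\hat U}$, the component of $V_2$ orthogonal to $\hat U$ has an $\epsilon_2$-private density in dimension $n-1$. By Proposition~\ref{prop:single}, its second moment is at least $(1-o(1))\rho_2^2$. Hence $\E\ip{V_2}{\hat U}^2=o(n)$.

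In probability, $|V_k|=\rho_k+O(1)$ and $|U|=O(\sqrt n)$. Therefore, again in probability,
\[
|TV_2+U|^2-|V_1|^2=2|V_2|+1+\frac{2\ip{V_2}U}{|V_2|}=(2+o(1))\rho_2.
\]
It follows that $|TV_2+U|-|V_1|$ converges in probability to $\rho_2/\rho_1=1/\sqrt2$. Apply \eqref{eq:shift} with $k=2$ to the function $x\mapsto g(|x+U|-\rho_1)$, and pass to the limit as before:
\[
\E g(\bar z_1)\ge\E\big[g(\bar z_1+1/\sqrt2)\,e^{-2\bar z_2-1}\big].
\]
The exponential factor is positive, so the support of $\bar z_1$ is closed under adding $1/\sqrt2$. It therefore meets infinitely many cosets of $\Z$, which contradicts Step 2.\qed

\section{Additive Noise and the Single-Recipient Benchmark}\label{app:single}
The first lemma is the classical Hunt--Stein averaging argument.

\begin{lemma}\label{lem:additive}
For every coalition-proof mechanism with finite errors, there is a coalition-proof mechanism $y_k=u+V_k$, with noise independent of $u$, whose errors are no larger. At an arbitrarily small increase in the errors, each $V_k$ has a continuous $\epsilon_k$-private density. If $\epsilon_1\le\epsilon_2$, the conditional density of $V_2$ given $V_1-V_2$ is then also continuous and $\epsilon_2$-private, almost surely.
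\end{lemma}

\begin{proof}
Draw $u$ uniformly from $[-N,N]^n$, and consider the law of $(y_k-u)_k$. These laws have bounded second moments, so a subsequence converges weakly as $N\to\infty$. The second moments do not increase in the limit. Translating the cube by a vector of norm at most $1$ changes its uniform law by $o(1)$ in total variation. Each privacy inequality, tested on bounded continuous nonnegative functions, therefore passes to the limit.

Now add one common small Gaussian vector to all the $V_k$. This preserves privacy and makes all the densities in question continuous. The pair $(y_1,y_2)$ is equivalent to $(V_1-V_2,\,u+V_2)$. For each fixed shift, the density inequalities hold almost everywhere. By continuity and a countable dense set of shifts, they hold everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The exact optimum among additive noises is identified in \cite{ksw}. We need only the following short rearrangement argument, which is in the same spirit.

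By Lemma~\ref{lem:additive}, consider a noise $V$ with a continuous $\epsilon$-private density $f$ and a finite second moment. Let $v_n$ be the volume of the unit ball, and define $\rho(y)$ by $\operatorname{vol}\{f>y\}=v_n\rho(y)^n$. The set $\{f>e^{-\epsilon}y\}$ contains the unit neighborhood of $\{f>y\}$. The Brunn--Minkowski inequality thus gives $\rho(e^{-\epsilon}y)\ge\rho(y)+1$ whenever $\rho(y)>0$.

Let $R=\rho(y)$, where $y>0$ has probability density $v_n\rho(y)^n$. Centered balls minimize the second moment among sets of given volume, so $\E|V|^2\ge\frac n{n+2}\E R^2$. Substituting $e^{-\epsilon}y$ for $y$ gives
\[
\E R^p\ge e^{-\epsilon}\,\E\frac{(R+1)^{n+p}}{R^n}\qquad(p=1,2).
\]
For $p=1$, the function on the right is convex, and Jensen's inequality gives $\E R\ge(e^{\epsilon/(n+1)}-1)^{-1}$. This proves the first lower bound. For $p=2$, we get $\E R^2\ge e^{-\epsilon}(\E R^2)^{-n/2}$, that is, $\E R^2\ge e^{-2b}$ with $b=\epsilon/(n+2)$.

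If $b\ge\log n$, then $e^{-b}\ge(1-1/n)R_\epsilon$. If $b\le\log n$, then
\[
e^{\epsilon/(n+1)}-1\le\frac{n+2}{n+1}\,e^{b/(n+1)}(e^b-1),
\]
because $(1-e^{-b})/b$ is decreasing. Together, these two cases prove the last claim.

For the upper bound, if $b\le1$, use Laplace noise, whose error is $n(n+1)/\epsilon^2\le CR_\epsilon^2$. If $b>1$, use staircase noise with offset $\gamma=e^{-b}\le R_\epsilon$. Its error is at most $(\gamma^{n+2}+C_ne^{-\epsilon})/\gamma^n=(1+C_n)\gamma^2$.
\end{proof}

\section{Brownian Estimates}
\begin{lemma}\label{lem:bm}
Let $T,T'>0$ and $p\ge2$, and let $\vartheta$ be uniform on the unit sphere.
\begin{enumerate}
\item[(a)] The supremum of $|\ip{B_s}{B_{s'}}-\min(s,s')|/\sqrt{ss'}$ over $s\in[T/5,T]$ and $s'\in[T'/5,T']$ has $L^p$ norm at most $C_p/\sqrt n$, where $C_p$ depends only on $p$.
\item[(b)] With probability at least $1-e^{-n/2}$, we have $\E_\vartheta\sup_{s\le T}|\ip\vartheta{B_s}|\le3\sqrt{T/n}$.
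\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $(y,y')\in[1/5,1]^2$, consider the field
\[
\sqrt{\frac n{TT'}}\,\big(\ip{B_{yT}}{B_{y'T'}}-\min(yT,y'T')\big).
\]
It is $n^{-1/2}$ times a sum of $n$ independent centered fields, one for each coordinate. By H\"older's inequality, each summand has $L^p$ norm at most $C_p$, and its increments over distance $d$ have $L^p$ norm at most $C_p\sqrt d$. The Marcinkiewicz--Zygmund inequality transfers both bounds to the normalized sum. Kolmogorov's continuity criterion then bounds the supremum in $L^p$ for $p>4$, and hence for all $p$.

(b) The quantity is a seminorm of the standard Brownian path $\sqrt nB$. Its mean is at most $2\sqrt{T/n}$, by Doob's inequality. Shifting the standard path by a Cameron--Martin function $k$ changes it by at most
\[
\frac1{\sqrt n}\int_0^T\E_\vartheta|\ip\vartheta{\dot k(s)}|\,ds\le\frac{\sqrt T}n\|\dot k\|_{L^2}.
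\]
The Gaussian concentration inequality completes the proof.
\end{proof}

\end{document}
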